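# T-SAC: Two-Stage Analytic Calibration and the Exact Coverage Exponent for Cox-MLP

Claude

*Autonomous unpublished manuscript*

## Abstract

Censoring makes it hard to calibrate a confidence band for the survival time. When censoring depends on the covariates in an unknown way, existing guarantees for Cox models with a neural predictor (Cox-MLP) require that the survival model or the censoring model be learned. We show that neither is necessary when censoring times are recorded and everyone is followed for a minimum period. For an arbitrary bounded predictor and an unknown baseline, the minimax coverage error from $n$ calibration samples is $n^{-1/(2-2\omega)+o(1)}$, where $\omega\in(0,1)$ is an explicit ratio of elliptic integrals. This always beats the parametric rate $n^{-1/2}$. The "nearly perfect" error $O(1/n)$ of uncensored conformal inference is attainable if $\omega>1/2$ and unattainable if $\omega<1/2$. A two-stage algorithm, *T-SAC*, achieves this rate, as well as the optimal trade-off between coverage error and stability of the band. Without recorded censoring times, the minimax error does not tend to zero.

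## 1 Introduction

A censored observation gives only a lower bound on a survival time. The subjects who are followed longest may differ from the rest, so a confidence band calibrated on them can fail in the population.

Cox-MLP (Katzman et al., 2018; Kvamme et al., 2019) keeps the proportional hazard form of Cox regression and fits the predictor $g$ by a neural network. Teng, Tan and Yuan (2021) asked for a coverage guarantee that does not rest on the convergence of that network. They also wanted it to be *nearly perfect*, like the conformal bounds $1-\alpha\le\text{coverage}\le1-\alpha+1/(n+1)$ for uncensored data (Romano et al., 2019). Their algorithm T-SCI assumes strong ignorability, and its bounds contain the errors of estimated weights or quantiles. They left general censoring open.

Later guarantees for unknown covariate-dependent censoring also contain the error of a fitted function of the covariates. Without a model this is unavoidable: every distribution-free lower prediction bound must already cover the censored time (Candès et al., 2023, Theorem 1).

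In this paper we show that proportional hazards remove the need to learn such a function, and we find the best possible guarantee. Let the *gap* of a band be the error of its marginal coverage. Let its *spread* be the root mean square error of its coverage given the calibration data. The optimal procedures satisfy
$$\text{gap}^{\,1-\omega}\cdot\text{spread}^{\,\omega}=n^{-1/2+o(1)}.$$
The number $\omega$ depends only on a bound for the hazard ratios and on two observable survival probabilities. The dimension of the covariates, the regularity of $g$ and the quality of the network play no role.

The paper makes three contributions.

- We construct T-SAC, whose coverage lies between $1-\alpha$ and $1-\alpha+n^{-1/(2-2\omega)+\varepsilon}$ for any prescribed $\varepsilon>0$ and all large $n$, uniformly over the model (Theorem 5.1).
- We prove a matching lower bound along the whole trade-off (Theorem 5.2). This places the threshold for nearly perfect coverage at $\omega=1/2$.
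- We show that no calibration rule has uniformly vanishing gap when only the observed time and the censoring indicator are recorded alongside the covariates (Theorem 5.3).

## 2 Related work

**Conformal inference under censoring.** Candès et al. (2023) and Gui et al. (2024) use recorded censoring times, as we do. Davidov et al. (2025), Farina et al. (2025) and Mao (2026) treat general right censoring. Jain et al. (2026) calibrate the survival curves of deep Cox models. These guarantees need at least one accurate nuisance model. They do not need proportional hazards, which is the assumption we use in exchange. The randomized predictor in our lower bounds follows Robins and Ritov (1997).

**Frailty models.** Analyticity of Laplace transforms is a classical identification tool when the frailty is independent of the covariates (Elbers and Ridder, 1982; Heckman and Singer, 1984). Here its law may change arbitrarily with the censoring time. We cannot rely on recovering that law, since one group with a free baseline does not identify it (Liu, 2026). Deaner and Ku (2024) extrapolate between groups by restricting the group hazards directly.

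**Analytic continuation.** Continuing a bounded analytic function from noisy values loses a fixed power of the noise (Trefethen, 2020). Our first stage shows that this loss disappears for the nonlinear class produced by the Cox model. Its proof borrows an identity for Hermitian metrics (Simpson, 1988), a commutator estimate in the spirit of Berger and Shaw (1973), and the idea of polynomial conformal models (Richards, 2016). The second stage uses least-squares continuation (Miller, 1970) and the generalized jackknife (Schucany et al., 1971). Low (1995) studies related bias–variance trade-offs for linear functionals.

## 3 Preliminary

Let $X$ be the covariate, $T$ the survival time, and $C\le\tau$ the censoring time, truncated at a horizon $\tau$. Put $Y=T\wedge C$ and $\Delta=\mathbb I\{T\le C\}$. We condition throughout on a training fold, which supplies a fitted predictor $\hat g$, and write $U=\hat g(X)$.

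**Censoring mechanism.** The calibration data are $n$ independent copies of $(X,Y,\Delta,C)$. Thus $C$ is recorded for everyone, as when it is the time from enrollment to the end of a study. The constants $\Gamma>1$, $0<c<\tau$, $0<h_0<h_1$ and $0<\kappa<\min(\alpha,1-\alpha)$ are fixed and known.

**Assumption 1 (Proportional Hazard).** For $0\le t\le\tau$,
$$\mathbb P(T>t\mid X,C)=\exp\{-\Lambda_0(t)e^{g(X)}\}.$$
Here $\Lambda_0$ is continuous and nondecreasing with $\Lambda_0(0)=0$, and $g$ is measurable with $0\le g\le\log\Gamma$.

Call a subject *fully followed* if $C=\tau$, and let $H(t)=-\log\mathbb P(T>t\mid C=\tau)$.

**Assumption 2 (Follow-up).** $C\ge c$ almost surely, and
$$\mathbb P(C=\tau)\ge\kappa,\qquad H(c)\ge h_0,\qquad H(\tau)\le h_1.$$

Assumption 2 concerns observable quantities only. It allows covariate regions in which nobody is followed past $c$.

**The non-conformity score.** We use $V(u,t)=|W(u,t\wedge\tau)-w_0|$, where $w_0\in[0,1]$ and $W:\mathbb R\times[0,\tau]\to[0,1]$ is Borel and nonincreasing in each argument. Examples of $W$ are the fitted survival function of Cox-MLP and, after an increasing transformation, the partial likelihood score of Teng et al. (2021). The choice $w_0=0$ gives lower bounds and $w_0=1/2$ gives two-sided bands. We abbreviate $V=V(U,T)$.

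**Assumption 3 (No Ties).** The distribution function of $V$ takes every value in $[1-\alpha-\kappa,1-\alpha+\kappa]$.

A distribution is *admissible* for a score if Assumptions 1–3 hold. A *calibration rule* selects a threshold $\hat q\in[0,1]$, possibly at random, and returns $\hat{\mathcal C}(x)=\{t:V(\hat g(x),t)\le\hat q\}$. For a test point $(X',T')$, let $\mathrm{cov}=\mathbb P(T'\in\hat{\mathcal C}(X')\mid\hat q)$ and
$$\mathrm{gap}=|\mathbb E\,\mathrm{cov}-(1-\alpha)|,\qquad \mathrm{spread}^2=\mathbb E\,(\mathrm{cov}-(1-\alpha))^2.$$

**Harmonic measure.** Let $I$ be a segment in a disc, rectangle or strip $\Omega$. Its harmonic measure $\omega_{I,\Omega}$ is the bounded continuous function that equals $1$ on $I$, equals $0$ on $\partial\Omega$, and is harmonic in between. The *two-constants theorem* (Ransford, 1995) states that if $f$ is holomorphic, $|f|\le M$ on $\Omega$, and $|f|\le\delta\le M$ on $I$, then $|f|\le\delta^{\omega_{I,\Omega}}M^{1-\omega_{I,\Omega}}$.

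Let $\Sigma=\{h\in\mathbb C:|\operatorname{Im}h|<\pi/(\Gamma-1)\}$ and $\omega=\omega_{[0,h_0],\Sigma}(h_1)$. The map $v=e^{(\Gamma-1)h}$, followed by a Schwarz–Christoffel map, sends the upper half of $\Sigma$ to a rectangle on which the harmonic measure is affine. With $v_j=e^{(\Gamma-1)h_j}$, this gives
$$\omega=\int_{v_1}^\infty\frac{dv}{\sqrt{v(v-1)(v-v_0)}}\bigg/\int_{v_0}^\infty\frac{dv}{\sqrt{v(v-1)(v-v_0)}}.\tag{1}$$

**Notation.** Constants in $\lesssim$ depend only on fixed parameters, never on $n$, the distribution or the score. An event has *overwhelming probability* if it fails with probability $\lesssim n^{-p}$ for every fixed $p$.

## 4 Confidence Band for the Survival Time

We first build a preliminary band that treats the true predictor as unobserved.

**The frailty model.** Put $\theta=e^{g(X)}$. A *frailty model* consists of a law for $(U,C,\theta)$ with $\theta\in[1,\Gamma]$, together with a baseline $\Lambda_0$. Given $(U,C,\theta)$, its survival function is $e^{-\theta\Lambda_0(t)}$. Let $\mathcal M$ be the set of frailty models satisfying Assumption 2. Every admissible distribution induces one.

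**A common time scale.** For an interval $E\subset\mathbb R$, define the entire functions
$$A(z)=\mathbb E[e^{-\theta z}\mid C=\tau],\qquad B_E(z)=\mathbb E[e^{-\theta z}\mathbb I\{U\in E\}].$$

**Lemma 1.** *The inverse $Z$ of $-\log A$ extends holomorphically to $\Sigma$. On each compact subset it has a bound depending only on $\Gamma$ and that subset.*

Put $S_\theta(h)=e^{-\theta Z(h)}$ and $\varphi_E=B_E\circ Z$. Since $\Lambda_0=Z\circ H$,
$$\mathbb P(U\in E,\ T>t)=\varphi_E(H(t)),\qquad 0\le t\le\tau.\tag{2}$$
The data reveal $H$ on $[0,\tau]$ and $\varphi_E$ on $[0,h_0]$. We need $\varphi_E$ on $[0,h_1]$.

**Continuation.** The function $\varphi_E$ can have branch points on $\partial\Sigma$, and the two-constants theorem would turn an error $\delta$ into $\delta^\omega$. The next theorem gives any exponent below one instead.

**Theorem 4.1 (Stable Continuation).** *For $i=1,2$, let $A_i,B_i$ be entire functions bounded by $e^{\Gamma|z|}$, with $|A_i'(0)|\ge1$. Let $Z_i$ be holomorphic on a domain $\Omega$, with $|Z_i|\le M$ and $A_i(Z_i(h))=e^{-h}$. Put $D=B_1\circ Z_1-B_2\circ Z_2$. For every segment $I\subset\Omega$, compact $\Omega'\subset\Omega$ and $\varepsilon\in(0,1)$,*
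$$\sup_{\Omega'}|D|\lesssim\big(\sup_I|D|\big)^{1-\varepsilon}.$$
*The constant depends only on $\Gamma,M,\Omega,I,\Omega',\varepsilon$.*

**Algorithm.** We compare two laws of $(U,Y,C)$ by the largest difference of their probabilities over products of three intervals.

> **Algorithm 1: Frailty Fit**
>
> **Input:** a fixed positive fraction of the calibration data.
>
> 1. Choose $\hat{\mathbb P}\in\mathcal M$ whose distance from the empirical law is within $n^{-1/2}$ of the infimum.
> 2. Let $\hat q(p)$ be the $p$-quantile of $V$ under $\hat{\mathbb P}$.
>
> **Output:** $\hat{\mathbb P}$, its functions $\hat S_\theta$ and $\hat\varphi_E$, and $\hat q(\cdot)$.

The choice can be made universally measurable, since $\mathcal M$ is a Borel subset of a Polish space.

**Theorem 4.2 (First-Stage Guarantee).** *Under Assumptions 1 and 2, for every $\varepsilon>0$ and compact $\Sigma'\subset\Sigma$, with overwhelming probability,*
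$$\sup_E\sup_{\Sigma'}|\varphi_E-\hat\varphi_E|+\sup_q|\mathbb P(V\le q)-\hat{\mathbb P}(V\le q)|\lesssim n^{-1/2+\varepsilon}.$$

The fit is accurate throughout the complex strip, and the second stage uses this to pass the rate $n^{-1/2}$.

## 5 T-SAC: Improved Coverage

Marginal coverage is an expectation over the calibration data. We can therefore correct it with a noisy estimate, provided that the estimate has very small bias.

**Extrapolation.** For a kernel $k$, write $\mathcal Ef(h')=f(h')-\int k(h,h')f(h)\,dh$.

**Lemma 2.** *For $0<\omega'<\omega$ there are a compact $\Sigma'\subset\Sigma$ and $h_2>h_1$ with the following property. For each $L\ge1$ there is a real smooth kernel $k$ on $[0,\infty)\times[0,h_2]$, vanishing unless $0<h<h_0$, such that*
$$\|k\|_{C^p}\lesssim L,\qquad\|\mathcal Ef\|_{C^p[0,h_2]}\lesssim L^{-\omega'/(1-\omega')}\sup_{\Sigma'}|f|$$
*for each fixed $p$ and all $f$ holomorphic in $\Sigma$.*

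**Estimating coverage.** An *upper event* has the form $\{U\in E,\ T>l(U)\}$, with $E$ an interval and $l:E\to[0,\tau]$ nonincreasing. In every frailty model, $\{W\le w\}$ and $\{W<w\}$ are upper events up to null sets. Hence $\{V\le q\}$ is a difference of two nested upper events, and it suffices to estimate their probabilities.

Take two fresh folds of size $N$, and put $K(h,h')=\int_0^hk(x,h')\,dx$. For $\tilde H:[0,\tau]\to[0,h_2]$, use the first fold to define
$$\begin{aligned}\mathsf p(\tilde H)={}&\frac1N\sum_i\mathbb I\{U_i\in E\}\,K\big(\tilde H(Y_i\wedge c),\tilde H(l(U_i))\big)\\&+\hat{\mathbb E}\big[\mathbb I\{U\in E\}\,(\mathcal E\hat S_\theta)(\tilde H(l(U)))\big].\end{aligned}\tag{3}$$
The first term extrapolates from $[0,c]$. The second corrects the extrapolation error under the fitted model.

The second fold estimates $H$. Fix a smooth map $\operatorname{lg}:[0,1]\to[0,h_2]$ equal to $-\log$ on $[e^{-h_1},1]$. Let $H_m$ be $\operatorname{lg}$ of the empirical survival function of the first $m$ fully followed subjects in this fold. For an integer $J$, let $m=\lfloor\kappa N/(2J)\rfloor$, and choose $\beta_1,\dots,\beta_J$ with $\sum_j\beta_j=1$ and $\sum_j\beta_jj^{-i}=0$ for $1\le i<J$. Our estimate is
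$$\hat p=\sum_{j=1}^J\beta_j\,\mathsf p(H_{jm}).\tag{4}$$
Set $\hat p=0$ if the fold has fewer than $Jm$ fully followed subjects.

> **Algorithm 2: T-SAC, Two-Stage Analytic Calibration**
>
> **Input:** level $\alpha$; calibration data; parameters $\eta,b,L,\omega',J$.
>
> 1. Form $2J+1$ folds of size $N=\lfloor n/(2J+1)\rfloor$.
> 2. Run Algorithm 1 on one fold. Set $q_\pm=\hat q(1-\alpha\pm\eta)$ and $\lambda_0=1/2$.
> 3. For $j=1,\dots,J$, use two new folds and (4) to obtain estimates $\hat p_\pm$ of $\mathbb P(V\le q_\pm)$. Set
> $$\lambda_j=\lambda_{j-1}+\frac{1-\alpha+b-(1-\lambda_{j-1})\hat p_--\lambda_{j-1}\hat p_+}{2\eta}.$$
> 4. Clip $\lambda_J$ to $[0,1]$.
>
> **Output:** the band with threshold $q_+$ with probability $\lambda_J$, and with threshold $q_-$ otherwise.

For $0\le a<1/2$, define
$$\gamma(a)=\frac{1/2-a\omega}{1-\omega}=\frac12+\Big(\frac12-a\Big)\frac{\omega}{1-\omega}.$$

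**Theorem 5.1 (Guaranteed Coverage).** *For $0<a<1/2$ and $\varepsilon>0$, there are parameter choices for Algorithm 2 and an integer $n_0$ such that, for all $n\ge n_0$, all scores and all admissible distributions,*
$$1-\alpha\le\mathbb P\big(T'\in\hat{\mathcal C}(X')\big)\le1-\alpha+n^{-\gamma(a)+\varepsilon},\qquad\mathrm{spread}\le n^{-a}.$$

Returning the full band when $n<n_0$ makes the lower coverage bound hold for every $n$. The next theorem shows that $\gamma(a)$ is optimal. Its extra condition lets the $\alpha$-quantile of $T$ fall before the horizon.

**Theorem 5.2 (Optimality).** *Suppose $e^{-h_1}<1-\alpha-\kappa$. For $0\le a<1/2$ and $\varepsilon>0$, there is a score with the following property for all large $n$. Every calibration rule with spread at most $n^{-a}$ at all admissible distributions has gap at least $n^{-\gamma(a)-\varepsilon}$ at one of them.*

For $a=0$ the condition on the spread is vacuous. Letting $a\downarrow0$ in Theorem 5.1 therefore gives the minimax rate.

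**Corollary.** *If $e^{-h_1}<1-\alpha-\kappa$, then*
$$\inf_{\text{rules}}\ \sup_{\text{scores, admissible laws}}\mathrm{gap}=n^{-1/(2-2\omega)+o(1)}.$$
*In particular, gap $O(1/n)$ is attainable if $\omega>1/2$ and unattainable if $\omega<1/2$.*

For example, take $e^{-h_0}=0.9$ and $e^{-h_1}=0.8$. Numerical evaluation of (1) gives:

| Hazard ratio bound $\Gamma$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| Exponent $1/(2-2\omega)$ | 1.36 | 1.18 | 0.99 | 0.79 |

Finally, the recorded censoring times cannot be dispensed with.

**Theorem 5.3 (Unrecorded Censoring Times).** *Suppose $e^{-h_1}<1-\alpha-\kappa$. There are a score and a constant $b_0>0$ such that, for every $n$, each calibration rule using only $(X_i,Y_i,\Delta_i)_{i\le n}$ has gap at least $b_0$ at some admissible distribution.*

## 6 Conclusion

Under proportional hazards with recorded censoring times, Cox-MLP can be calibrated without any convergence of the network and without a censoring model. One harmonic measure determines the optimal coverage error and its cost in stability. The case $\omega=1/2$ of the threshold remains open. Algorithm 1 is a nonconvex optimization and our $n_0$ is large, so a practical implementation needs further work.

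---

# Supplementary Materials

## A Proofs

Each proof is followed by the technical lemmas it uses.

### A.1 Proof of Theorem 4.1

Let $\delta=\sup_I|D|$. Since $|D|\le2e^{\Gamma M}$, and $D\equiv0$ if $\delta=0$, we may assume that $\delta$ is positive and small.

Call a point *good* if, for every $\varepsilon>0$, the bound $|D|\lesssim\delta^{1-\varepsilon}$ holds near it, with neighborhood and constant independent of $A_i,B_i,Z_i$. Points of $I$ are good by the two-constants theorem. Cover $\Omega$ by open sets that $s=e^{-h}$ maps conformally onto discs. By connectedness and compactness, it suffices to show that if such a disc contains a good point $x_0$, then all its points are good.

Identify the disc with the unit disc by an affine map. Given $\varepsilon\in(0,1)$, take $y>0$ so small that $|x_0|\le1-2y$ and $|D|\lesssim\delta^{1-\varepsilon}$ within distance $2y$ of $x_0$. Choose
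$$R\ge\max\{16,(M+1)^2\}\quad\text{with}\quad25\sqrt{4/(y\log R)}\le\varepsilon.$$

Lemma 3 gives polynomials $P_i=A_i\circ\chi_i$ of one large fixed degree $d$. By Rouché's theorem, for $|w|\le M$ the equation $\chi_i(z)=w$ has exactly one solution in $|z|<M+1$. Hence $\zeta_i=\chi_i^{-1}\circ Z_i$ is holomorphic and $P_i(\zeta_i)=s$.

Let $p_i$ be the Taylor polynomial of $B_i\circ\chi_i$ of degree $j=\lceil2\log(1/\delta)/\log R\rceil$. Cauchy's estimates on $|z|<R$ give
$$|p_i-B_i\circ\chi_i|\lesssim R^{-j/2}\le\delta\quad(|z|\le M+1),$$
$$|p_i|\lesssim R^{2j}\lesssim\delta^{-4}\quad(|z|\le16R^2).$$

Consider the $r=2d$ values $\delta^5p_i(z)$, where $i=1,2$ and $z$ runs over the roots of $P_i(z)=s$. They are locally holomorphic away from at most $r$ critical values. For small $\delta$ they are bounded by $1$ on $|s|\le R^d$. If $d$ is large, this region contains the disc of radius $\rho=R^{d/2}$ in the affine coordinate. Note that $r/\log\rho=4/\log R$.

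The function
$$\tilde D=\delta^5(p_1\circ\zeta_1-p_2\circ\zeta_2)=\delta^5(D+O(\delta))$$
is a difference of two of these values. It is bounded by $\delta^{6-2\varepsilon}$ within $2y$ of $x_0$. Lemma 4 gives $|\tilde D(x)|\le\delta^{(6-2\varepsilon)(1-\varepsilon)}$ for $|x|\le1-2y$. Thus $|D(x)|\lesssim\delta^{1-8\varepsilon}$. Since $\varepsilon$ and $y$ can be arbitrarily small, every point of the disc is good. ∎

**Technical Lemmas.**

**Lemma 3.** *Let $R\ge16$ and $d\ge d_0(\Gamma,R)$. Suppose $A$ is entire, $|A(z)|\le e^{\Gamma|z|}$ and $|A'(0)|\ge1$. There are a polynomial $P$ of degree $d$ and a holomorphic $\chi$ on $|z|<R$ with $P=A\circ\chi$ and $|\chi(z)-z|\le1/2$ there. Moreover, $|P(z)|\le R^d$ implies $|z|\le16R^2$.*

**Proof.** Constants depend only on $\Gamma$ and $R$. Let $\Pi$ be the monic polynomial whose zeros are those of $A'$ in $|z|\le2R$, with multiplicity. Jensen's formula bounds its degree. The quotient $A'/\Pi$ is bounded on $|z|\le4R$, has no zeros in $|z|\le2R$, and is bounded below at $0$. Harnack's inequality gives $|A'/\Pi|\gtrsim1$ on $|z|\le R$.

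Let $P_0$ be the Taylor polynomial of $A$ of degree $d-1$, plus $(z/8R)^d$. Then $|P_0-A|\lesssim2^{-d}$ on $|z|\le4R$. Define
$$F(z)=\frac1{2\pi i}\oint_{|w|=4R}\frac{P_0(w)-A(w)}{\Pi(w)^2(w-z)}\,dw.$$
By Cauchy's formula, $P_0-A-\Pi^2F$ is a polynomial of degree less than $2\deg\Pi$ with coefficients $O(2^{-d})$. Subtract it from $P_0$ to obtain $P$. Then $P-A=\Pi^2F=(A')^2e$, where $e$ is holomorphic and $O(2^{-d})$ on $|z|<R$.

Write $A(z+w)=A(z)+A'(z)w+w^2G(z,w)$, and seek $\chi=z+A'(z)v(z)$. The equation $A\circ\chi=P$ holds if
$$v+v^2G(z,A'(z)v)=e(z).$$
For large $d$, Rouché's theorem gives a unique small solution $v=O(2^{-d})$. It is a simple root, so it is holomorphic in $z$.

For $j<d$, the $j$-th coefficient of $P$ is $O((16R)^{-j})$. So for $|z|\ge16R$,
$$|P(z)|\ge(2^d-O(d))(|z|/16R)^d\ge(|z|/16R)^d.\qquad∎$$

The next lemma is a three-circles inequality for multivalued functions. What matters is that its exponent involves $r$ and $\rho$ only through $r/\log\rho$.

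**Lemma 4.** *Let $r\ge2$, $\rho\ge4$, $0<y<1/2$ and $\vartheta=\sqrt{r/(y\log\rho)}$. Let $\mathcal B$ have at most $r$ points. Suppose every disc in $\{|s|<\rho\}\setminus\mathcal B$ carries a list $f_1,\dots,f_r$ of holomorphic functions bounded by $1$, and the lists agree on overlaps up to order. Let $D$ be holomorphic on the unit disc and, locally outside $\mathcal B$, a difference of two entries.*

*If $|x_0|,|x|\le1-2y$ and $|D|\le\delta\le\delta_0(r,\rho,y)$ on $|s-x_0|<2y$, then $|D(x)|\le\delta^{1-25\vartheta}$.*

**Proof.** Write $\partial=\partial/\partial s$.

*Step 1: a cutoff.* Fix a small $\sigma=\sigma(r,\rho,y)<y$ with $2r\sqrt\sigma/y\le\vartheta$, and let $\mathcal G=\{|s|<1:\operatorname{dist}(s,\mathcal B)\ge\sqrt\sigma\}$. A minimum of logarithmic cutoffs gives a Lipschitz function $\psi$ that equals $1$ on $\mathcal G$ and vanishes for $|s|\ge\rho/2$ and within $2\sigma$ of $\mathcal B$. For small $\sigma$,
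$$\int|\partial\psi|^2\le\frac14\Big(\frac{2\pi}{\log(\rho/2)}+\frac{2\pi r}{\log(1/(2\sqrt\sigma))}\Big)\le\frac4{\log\rho}.$$

*Step 2: a Gram matrix.* Near the support of $\psi$, define $\Phi(s):\mathbb C^r\to\mathbb C^r\oplus\ell^2$ by
$$\Phi(s)v=\Big(v,\ \Big(\frac{\sigma^j}{\delta\,j!}\sum_iv_if_i^{(j)}(s)\Big)_{j\ge0}\Big).$$
This is holomorphic in $s$. Let $Q=\Phi^*\Phi$. By Parseval's identity, the eigenvalues $m_i$ of $\log Q$ lie in $[0,\bar m]$, where $\bar m=\log(1+r\delta^{-2})$. Put
$$\mathsf a=Q^{-1/2}\Phi^*\Phi'Q^{-1/2},\qquad\mathsf b=Q^{-1/2}\Phi'^*\Phi'Q^{-1/2},\qquad\Theta=\mathsf b-\mathsf a^*\mathsf a.$$
Since $\Phi Q^{-1/2}$ is an isometry, $\Theta\succeq0$. In an orthonormal eigenbasis of $Q$, set
$$\mathsf e=\sum_{i,j}w(m_j-m_i)|\mathsf a_{ij}|^2,\qquad w(t)=\frac t{1-e^{-t}},\quad w(0)=1.$$
Reordering the list conjugates these matrices by a permutation. So $\mathsf e$ and the traces below are single-valued.

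*Step 3: an energy bound.* Write $q_i=e^{m_i}$. The second derivative formula for a trace function is
$$\partial\bar\partial\operatorname{tr}F(Q)=\operatorname{tr}(F'(Q)\,\partial\bar\partial Q)+\sum_{i,j}\frac{F'(q_i)-F'(q_j)}{q_i-q_j}|(\partial Q)_{ij}|^2,$$
where the quotient is $F''(q_i)$ at ties. Here $\partial Q=Q^{1/2}\mathsf aQ^{1/2}$ and $\partial\bar\partial Q=Q^{1/2}\mathsf bQ^{1/2}$. Taking $F=\log$ and $F=\frac12\log^2$ gives
$$\partial\bar\partial\operatorname{tr}\log Q=\operatorname{tr}\Theta,\qquad\tfrac12\partial\bar\partial\operatorname{tr}\log^2Q=\operatorname{tr}(\Theta\log Q)+\mathsf e\ge\mathsf e.$$
For the second identity, the coefficient of $|\mathsf a_{ij}|^2$ is $m_j+\frac{m_iq_j-m_jq_i}{q_i-q_j}=w(m_j-m_i)$.

The corresponding first derivatives are $\sum_i\mathsf a_{ii}$ and $\sum_im_i\mathsf a_{ii}$. Their moduli are at most $\sqrt{r\mathsf e}$ and $\bar m\sqrt{r\mathsf e}$. Multiplying by $\psi^2$, integrating by parts and using Cauchy–Schwarz, we obtain in turn
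$$\int\psi^2\mathsf e\le\frac{16r\bar m^2}{\log\rho},\qquad\int\psi^2\operatorname{tr}\Theta\le\frac{16r\bar m}{\log\rho}.\tag{5}$$

*Step 4: the entries with small weight.* We have $\Phi'=\mathcal D\Phi$, where $\mathcal D(v,(u_j))=(0,((j+1)u_{j+1}/\sigma))$. The squared norms of $\mathcal D(v,u)$ and $\mathcal D^*(v,u)$ are $\sigma^{-2}\sum j^2|u_j|^2$ and $\sigma^{-2}\sum(j+1)^2|u_j|^2$. Both are finite on the range of $\Phi$. The matrix $\mathsf a$ is the compression of $\mathcal D$ to that range. Since $(j+1)^2\le(1+\frac1{2r})j^2+1+2r$,
$$\mathsf a\mathsf a^*\preceq\big(1+\tfrac1{2r}\big)\mathsf b+(1+2r)\sigma^{-2}\,\mathrm{Id}.$$
Subtract $\mathsf a^*\mathsf a$ and sum the diagonal entries with $m_i>t$. With $\|\cdot\|$ the Frobenius norm,
$$\sum_{m_i>t\ge m_j}\big(|\mathsf a_{ij}|^2-|\mathsf a_{ji}|^2\big)\le\Xi:=\frac{\|\mathsf a\|^2}{2r}+2\operatorname{tr}\Theta+\frac{r(1+2r)}{\sigma^2}.$$
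Integrate over $t\in\bigcup_j[m_j,m_j+1)$, a set of measure at most $r$. Because $w(t)\ge t$,
$$\sum_{m_i>m_j+1}|\mathsf a_{ij}|^2\le\mathsf e+r\Xi.$$
All other entries have weight at least $w(-1)>1/2$ in $\mathsf e$. Thus $\|\mathsf a\|^2\le3\mathsf e+r\Xi$, that is,
$$\|\mathsf a\|^2\le6\mathsf e+4r\operatorname{tr}\Theta+2r^2(1+2r)\sigma^{-2}.$$
As $\delta\to0$ we have $\bar m\to\infty$. So (5) gives $\int_{\mathcal G}\|\mathsf a\|^2\le100r\bar m^2/\log\rho$ for small $\delta$.

*Step 5: propagation.* On $|s|<1-y$, the function
$$u(s)=\log\Big(1+\frac1{4\pi\delta^2}\int_0^{2\pi}|D(s+\sigma e^{it})|^2dt\Big)$$
is subharmonic, lies in $[0,\bar m]$, and is at most $\log2$ within $y$ of $x_0$. Locally on $\mathcal G$ it equals $\log v^*Qv$ for a constant unit vector $v$. Hence $|\nabla u|\le2\|\mathsf a\|$ there.

Let $\zeta$ be uniform on $|\zeta|<y$. The segment $[x_0+\zeta,x+\zeta]$ has length at most $2$ and leaves $\mathcal G$ with probability at most $2r\sqrt\sigma/y\le\vartheta$. Its expected arclength measure has area density at most $2/(\pi y)$. The sub-mean inequality and Cauchy–Schwarz give
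$$u(x)\le\mathbb E\,u(x+\zeta)\le\log2+\vartheta\bar m+\Big(\frac4{\pi y}\int_{\mathcal G}|\nabla u|^2\Big)^{1/2}\le\log2+24\vartheta\bar m.$$
Finally $|D(x)|^2\le2\delta^2e^{u(x)}$, which gives the claim for small $\delta$. ∎

### A.2 Proof of Theorem 4.2

Products of three intervals have at most $(N+1)^6$ traces on $N$ points. By the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5), the empirical law of $N$ samples is farther than $t$ from the truth with probability at most $8(N+1)^6e^{-Nt^2/32}$. So, with overwhelming probability, $\mathbb P$ and $\hat{\mathbb P}$ are at distance $\lesssim\delta:=n^{-1/2}\log n$. We work on this event.

Let $\hat H$ be the function $H$ of the fitted model. Assumption 2 gives $\sup|H-\hat H|\lesssim\delta$. Since $0<Z'\le1$ on $\mathbb R$, the functions $S_\theta$ and $\varphi_E$ are $\Gamma$-Lipschitz on $[0,\infty)$ in either model.

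Every $h\in[0,h_0]$ equals $H(t)$ for some $t\le c$, and nobody is censored before $c$. By (2) and continuity, $D_E=\varphi_E-\hat\varphi_E$ is therefore $O(\delta)$ on $[0,h_0]$, uniformly in $E$. Lemma 1 lets us apply Theorem 4.1 on any rectangle compactly contained in $\Sigma$. This proves the first bound, and Cauchy's estimate gives the same bound for $D_E'$.

For an upper event, put $E_h=\{u\in E:H(l(u))>h\}$, which is an interval. For any family $F_\theta$ bounded in $C^1[0,h_1]$, Fubini's theorem gives
$$\mathbb E[\mathbb I\{U\in E\}F_\theta(H(l(U)))]=\mathbb E[\mathbb I\{U\in E\}F_\theta(0)]+\int_0^{h_1}\mathbb E[\mathbb I\{U\in E_h\}F_\theta'(h)]\,dh.\tag{6}$$
Apply this to $S_\theta$ under $\mathbb P$ and to $\hat S_\theta$ under $\hat{\mathbb P}$, with the true $H$ in both. Replacing $\hat H$ by $H$ costs $O(\delta)$. So the two probabilities of the upper event differ by
$$D_E(0)+\int_0^{h_1}D_{E_h}'(h)\,dh+O(\delta)=O(n^{-1/2+\varepsilon}).$$
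Taking the difference of two upper events finishes the proof. ∎

**Technical Lemmas.**

**Proof of Lemma 1.** Let $z=x+iy\in\Sigma$. The numbers $e^{-\theta z}$, $1\le\theta\le\Gamma$, lie in a sector of opening $(\Gamma-1)|y|<\pi$. Hence $A$ and $A'$ have no zeros in $\Sigma$, and
$$\cos\big((\Gamma-1)y/2\big)A(x)\le|A(z)|\le A(x).$$
The imaginary part of $F=-\log A$ lies between $y$ and $\Gamma y$, and $|F(x)|\ge|x|$. Therefore
$$|y|\le|\operatorname{Im}F(z)|,\qquad|x|\le|\operatorname{Re}F(z)|-\log\cos\big((\Gamma-1)y/2\big).$$
So $F:F^{-1}(\Sigma)\to\Sigma$ is a proper local biholomorphism, and thus a covering. As $\Sigma$ is simply connected, the component containing $\mathbb R$ maps biholomorphically onto $\Sigma$. The last display bounds its inverse. ∎

### A.3 Proof of Theorem 5.1

We may assume $\varepsilon<1/2-a$. Choose $\varepsilon'>0$ and $\omega'<\omega$ with $2\varepsilon'<1/2-a$ and
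$$\tfrac12-\varepsilon'+\big(\tfrac12-a-\varepsilon'\big)\frac{\omega'}{1-\omega'}\ge\gamma(a)-\frac\varepsilon2.$$
Set
$$\eta=\tfrac12n^{-a},\qquad b=\tfrac12n^{-\gamma(a)+\varepsilon},\qquad L=n^{1/2-a-\varepsilon'},\qquad J=\lceil\gamma(a)/\varepsilon'\rceil.$$

Condition on a first fold for which Theorem 4.2 holds with $\varepsilon'$ and with the set $\Sigma'$ of Lemma 2. Put $p_\pm=\mathbb P(V\le q_\pm)$. By Assumption 3, $p_\pm=1-\alpha\pm\eta+O(n^{-1/2+\varepsilon'})$. Hence
$$\varrho:=\frac{p_+-p_-}{2\eta}=1+O(n^{-\varepsilon'}).$$
By Lemma 5, each $\hat p_\pm$ has bias $O(n^{-\gamma(a)+\varepsilon/2})=o(b)$. It is also within $o(\eta)$ of $p_\pm$ with overwhelming probability.

Before clipping, let $e_j=(1-\lambda_j)p_-+\lambda_jp_+-(1-\alpha+b)$. Then $e_0=o(\eta)$ and $\lambda_j=\frac12+(e_j-e_0)/(2\eta\varrho)$. The update rule gives
$$e_j=(1-\varrho)e_{j-1}-\varrho\big[(1-\lambda_{j-1})(\hat p_--p_-)+\lambda_{j-1}(\hat p_+-p_+)\big].\tag{7}$$
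The estimates in step $j$ are independent of $\lambda_{j-1}$. Taking expectations, induction shows that $\mathbb E\lambda_j=\frac12+o(1)$ and
$$|\mathbb Ee_J|\le|1-\varrho|^J|e_0|+o(b)=o(b).$$

The same induction in (7), without expectations, shows that $\lambda_J=\frac12+o(1)$ with overwhelming probability. Also $|\lambda_J|\lesssim(L/\eta)^J$ always. Thus clipping changes the expected coverage by $o(b)$, and so do the excluded first folds. The marginal coverage is $1-\alpha+b+o(b)$, which proves both coverage bounds.

Finally, $|\mathrm{cov}-(1-\alpha)|\le(1+o(1))\eta$ with overwhelming probability. So the spread is at most $n^{-a}$ for large $n$. ∎

**Technical Lemmas.**

**Lemma 5.** *Conditionally on a first fold as above, the estimate (4) satisfies $|\hat p|\lesssim L$ and has bias*
$$O\big(n^{-1/2+\varepsilon'}L^{-\omega'/(1-\omega')}+Ln^{-J}\big).$$
*With overwhelming probability it is within $O(Ln^{-1/2}\log n)$ of its mean.*

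**Proof.** A shortage of fully followed subjects has exponentially small probability. We may therefore analyze (4) with an unlimited supply of them.

First use the true $H$ in (3). For $0\le h<h_0$, we have $\mathbb P(H(Y\wedge c)>h\mid U,\theta)=S_\theta(h)$. Consequently
$$\mathbb E[K(H(Y\wedge c),h')\mid U,\theta]=S_\theta(h')-\mathcal ES_\theta(h').$$
Apply (6) to $\mathcal ES_\theta$ and to $\mathcal E\hat S_\theta$. By linearity of $\mathcal E$, the bias of $\mathsf p(H)$ equals
$$-\mathcal ED_E(0)-\int_0^{h_1}(\mathcal ED_{E_h})'(h)\,dh.$$
Lemma 2 and Theorem 4.2 bound this by the first claimed term.

Next fix the fold used in (3). Each summand of $\mathsf p(H_m)$, and the integrand of its second term, has the form $F(\bar\xi_m)$. Here $\bar\xi_m$ is the mean of $m$ i.i.d. vectors in $[0,1]^2$, and $\|F\|_{C^{2J}}\lesssim L$ by Lemmas 1 and 2. The corresponding term of $\mathsf p(H)$ is $F(\mathbb E\xi)$.

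The central moments of $\bar\xi_m$ of positive order are polynomials in $1/m$, with bounded coefficients and no constant term. Taylor expansion to order $2J-1$ gives
$$\mathbb EF(\bar\xi_m)=F(\mathbb E\xi)+\sum_{i=1}^{J-1}c_im^{-i}+O(Lm^{-J}),$$
with $c_i$ independent of $m$. The weights $\beta_j$ cancel the sum, which proves the bias bound.

The deviation bound follows from Hoeffding's inequality for $\mathsf p(H)$, the Dvoretzky–Kiefer–Wolfowitz inequality for each $H_{jm}$, and $|\mathsf p(\tilde H)-\mathsf p(H)|\lesssim L\sup|\tilde H-H|$. ∎

**Proof of Lemma 2.** Fix $\omega''\in(\omega',\omega)$. By (1), $\omega_{[0,h_0],\Sigma}\ge\omega$ on $[0,h_1]$. Exhaust $(0,h_0)$ by closed segments and $\Sigma$ by rectangles. The harmonic measures increase to $\omega_{[0,h_0],\Sigma}$, locally uniformly by Dini's theorem.

We can thus choose a segment $I\subset(0,h_0)$, rectangles $\Omega_1\Subset\Omega_2\Subset\Sigma$ symmetric about $\mathbb R$, and $h_2>h_1$, such that $\tilde\omega=\omega_{I,\Omega_1}$ exceeds $\omega''$ near $[0,h_2]$. Put $\Sigma'=\overline{\Omega_2}$. For small $\varepsilon>0$, let $\chi\ge0$ be smooth, equal to $1$ on $I$, and compactly supported in $(0,h_0)\cap\{\tilde\omega>1-\varepsilon\}$.

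For $0<\mu\le1$, equip the square-integrable holomorphic functions on $\Omega_2$ with the Hilbert norm
$$\|f\|_\mu^2=\int\chi|f|^2dh+\mu^2\int_{\Omega_2}|f|^2.$$
Suppose $\|f\|_\mu\le1$. Then $f$ and each of its derivatives are $O(1/\mu)$ on $\Omega_1$. For large $p$, Sobolev interpolation gives
$$\sup_I|f|\lesssim\|f\|_{L^2(I)}^{1-\varepsilon}\|f\|_{C^p(I)}^\varepsilon\lesssim\mu^{-\varepsilon}.$$
By the two-constants theorem, evaluation at $h\in\Omega_1$ has norm $\lesssim\mu^{\tilde\omega(h)-1-\varepsilon}$.

Let $\mathcal N$ be the reproducing kernel, which is real on real arguments by symmetry. Put $k(h,h')=\chi(h)\mathcal N(h',h)$. For $h$ near $\operatorname{supp}\chi$ and $h'$ near $[0,h_2]$, Cauchy–Schwarz gives $|\mathcal N(h',h)|\lesssim\mu^{\omega''-1-3\varepsilon}$. The reproducing identity gives
$$|\mathcal Ef(h')|=\mu^2\Big|\int_{\Omega_2}f\,\mathcal N(h',\cdot)\Big|\lesssim\mu^{\omega''-\varepsilon}\sup_{\Sigma'}|f|.$$
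Cauchy's estimates extend both bounds to derivatives. Define $\mu$ by $L=\mu^{\omega''-1-3\varepsilon}$, and take $\varepsilon$ so small that $\frac{\omega''-\varepsilon}{1-\omega''+3\varepsilon}\ge\frac{\omega'}{1-\omega'}$. ∎

### A.4 Proof of Theorem 5.2

**The base distribution.** Fix $\omega''\in(\omega,1)$. After an increasing change of time, we may take the numerical values of $c$ and $\tau$ to satisfy $h_0<c<\tau<h_1$ and $e^{-\tau}<1-\alpha-\kappa$. Take them close to $h_0$ and $h_1$, and take $y$ slightly above $\pi/(\Gamma-1)$. By continuity of (1), the harmonic measure $\omega_y$ of $[0,c]$ in $\{|\operatorname{Im}h|<y\}$ then satisfies $\omega_y(\tau)<\omega''$.

Under $\mathbb P_0$, let $X\sim N(0,1)$, $T\sim\operatorname{Exp}(1)$ and $C\sim\operatorname{Unif}\{c,\tau\}$ be independent. Take $\hat g(x)=x$, $w_0=0$, and $W(u,t)=\exp(-te^u)\mathbb I\{t<\tau\}$. Then $\mathbb P_0$ is admissible, with $g=0$. Every band has the form $[\hat l(x),\infty)$, where
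$$\hat l(x)=\min\{\tau,e^{-x}\log(1/\hat q)\}.$$

Let $b$ be the worst gap of a given rule. We may assume $b\le\alpha/4$. Under $\mathbb P_0$, the event $\mathrm{cov}\le1-\alpha/2$ then has probability at least $\alpha/4$. On this event $\hat q$ is bounded away from $1$. Therefore
$$\mathbb P_0(\hat l(X')=\tau)\gtrsim1.\tag{8}$$

**A family of alternatives.** Define the increasing function $\phi:\mathbb R\to(0,1)$ by
$$e^{(\Gamma-1)h}=\frac{\phi(h)^\Gamma}{1-\phi(h)},\qquad\text{so that}\qquad\phi'=\frac{(\Gamma-1)\phi(1-\phi)}{\phi+\Gamma(1-\phi)}.$$
Consider a population with $\theta\in\{1,\Gamma\}$. The share of survivors with $\theta=1$, as a function of the population's cumulative hazard, solves this differential equation.

Fix $x\in\mathbb R$ and $|\eta|\le1$. Keep $C$ uniform on $\{c,\tau\}$ and $X$ independent of everything else. In the group $C=\tau$, let the initial share of $\theta=1$ be $\phi(x)$, and choose the baseline so that this group has survival function $e^{-t}$. The two types then have survival functions
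$$e^{-t}\,\frac{\phi(x+t)}{\phi(x)}\qquad\text{and}\qquad e^{-t}\,\frac{1-\phi(x+t)}{1-\phi(x)}.$$
In the group $C=c$, let the initial share be $\phi(x)+\eta\phi(x)(1-\phi(x))$. Its survival function is
$$e^{-t}(1+\eta\psi_x(t)),\qquad\psi_x(t)=\phi(x+t)-\phi(x).$$

For $\psi\in C^1$ with $\psi(0)=0$, put $s_\psi=\mathbb I\{C=c\}(\psi(Y)-\Delta\psi'(Y))$. This has mean zero under $\mathbb P_0$. One observation from the alternative has likelihood ratio $1+\eta s_{\psi_x}$. So the marginal coverage under the alternative is the polynomial
$$G_x(\eta)=\mathbb E_0\Big[\prod_{i=1}^n(1+\eta s_{\psi_x,i})\ e^{-\hat l(X')}\big(1+\tfrac\eta2\psi_x(\hat l(X'))\big)\Big].$$

**Linearization.** By Lemma 6, $|G_x(\eta)-(1-\alpha)|\le b$ for real $|\eta|\le n^{-1/2}$ and large $n$. The variables $s_{\psi_x}$ are uniformly bounded. For complex $|\eta|\le2n^{-1/2}$, Cauchy–Schwarz therefore gives
$$|G_x(\eta)|\lesssim(1+|\eta|^2\,\mathbb E_0s_{\psi_x}^2)^{n/2}\lesssim1.$$
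The two-constants theorem and Cauchy's estimate now yield $|G_x'(0)|\lesssim\sqrt n\,b^{1-\varepsilon'}$ for any fixed $\varepsilon'>0$, uniformly in $x$. Moreover, $G_x'(0)=\mathcal L\psi_x$ for the linear functional
$$\mathcal L\psi=\mathbb E_0\Big[(\mathrm{cov}-(1-\alpha))\sum_is_{\psi,i}\Big]+\tfrac12\mathbb E_0\big[e^{-\hat l(X')}\psi(\hat l(X'))\big].$$

Apply $\mathcal L$ to the function $f$ of Lemma 7. By Fubini's theorem, $|\mathcal Lf|\lesssim\sqrt n\,b^{1-\varepsilon'}$. The first term of $\mathcal Lf$ is $O(n^{1/2-a}\mu)$, by the spread bound and Cauchy–Schwarz. The second is $\gtrsim\mu^{\omega''}$ by (8). Take $\mu^{1-\omega''}$ to be a small constant times $n^{a-1/2}$, so that the second term dominates. Then
$$b^{1-\varepsilon'}\gtrsim n^{-\frac12-(\frac12-a)\frac{\omega''}{1-\omega''}}.$$
The theorem follows on choosing $\omega''-\omega$ and $\varepsilon'$ small. ∎

**Technical Lemmas.** The alternatives have a frailty that is not a function of $X$. The first lemma shows that a rule must nevertheless be calibrated for them.

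**Lemma 6.** *Use the score above. Let $\mathbb Q$ be a frailty model with $\theta\in\{1,\Gamma\}$ and $C\ge c$, in which $X\sim N(0,1)$ is independent of $(\theta,C,T)$. Suppose the three displayed inequalities of Assumption 2 are strict, and $\mathbb Q(T>\tau)<1-\alpha-\kappa$. A rule with gap at most $b$ at all admissible distributions has gap at most $b$ at $\mathbb Q$.*

**Proof.** Split $\mathbb R$ into $M$ cells of equal normal probability. On each cell, let $e^g$ be an independent draw of $\theta$. Draw $(C,T)$ given $X$ from $\mathbb Q(\cdot\mid\theta=e^{g(X)})$.

Every realization satisfies Assumption 1. By the law of large numbers, it satisfies Assumption 2 and $\mathbb P(T>\tau)<1-\alpha-\kappa$ with probability tending to one as $M\to\infty$. Assumption 3 then holds, because the only atom of $V$ is at $0$ and has mass $\mathbb P(T>\tau)$.

After averaging over $g$, the law of $n+1$ triples $(X,C,T)$ agrees with their law under $\mathbb Q$ on the event that the covariates occupy distinct cells. This event fails with probability at most $(n+1)^2/M$. Let $M\to\infty$. ∎

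**Lemma 7.** *For $0<\mu\le1$ there is a function $f=\int m(x)\psi_x\,dx$ with $\int|m|\lesssim1$ such that $f\ge0$ on $[0,\tau]$, $|f|+|f'|\lesssim\mu$ on $[0,c]$, and $f(\tau)\gtrsim\mu^{\omega''}$.*

**Proof.** The harmonic measure $\omega_y$ is the Green potential of a finite positive measure $\nu$ on $[0,c]$:
$$\omega_y(h)=-\int\log\Big|\tanh\frac{\pi(h-x)}{4y}\Big|\,d\nu(x).$$
Take a closed curve around $[0,c]$ on which $\omega_y$ is close to $1$. Approximating $\nu$ by equal point masses approximates the potential uniformly on this curve and at $\tau$. Since $\omega_y(\tau)<\omega''$, we obtain a finite product $\Pi(h)=\prod_j\tanh(\pi(h-x_j)/4y)$ and a number $t\in(0,1)$ with $|\Pi|\le t$ on the curve and $|\Pi(\tau)|\ge t^{\omega''}$. By the maximum principle, $|\Pi|\le t$ inside the curve as well.

Let $f(h)=he^{-h^2}\Pi(h)^{2j}$, where $j\ge0$ is the least integer with $t^{2j}\le\mu$. The three pointwise claims follow.

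To represent $f$, substitute $p=\phi(h)$:
$$\int e^{i\xi h}\phi'(h)\,dh=\mathrm{Beta}\Big(1+\frac{i\Gamma\xi}{\Gamma-1},\ 1-\frac{i\xi}{\Gamma-1}\Big).$$
This never vanishes. By Stirling's formula, its reciprocal and the derivative of its reciprocal are at most a polynomial in $|\xi|$ times $e^{\pi|\xi|/(\Gamma-1)}$.

Fix $y'\in(\pi/(\Gamma-1),y)$. Since $|\Pi|\le1$ on $|\operatorname{Im}h|<y$, shifting the contour shows that the Fourier transform of $f'$, and its derivative, are $O(e^{-y'|\xi|})$ uniformly in $j$. The quotient of the two transforms is therefore bounded in the Sobolev space $H^1(\mathbb R)$, so its inverse transform is bounded in $L^1$. This gives $f'(h)=\int m(x)\phi'(x+h)\,dx$ with $\int|m|\lesssim1$. Integrating from $0$, where $f$ vanishes, gives the representation. ∎

### A.5 Proof of Theorem 5.3

Use $\mathbb P_0$ and the score of Section A.4, and define a frailty model $\mathbb Q$ as follows. Let $\theta$ be uniform on $\{1,\Gamma\}$, and let $X\sim N(0,1)$ be independent of everything else. On $[0,c]$, choose $\Lambda_0$ so that $\mathbb Q(T>t)=e^{-t}$. Let $C=c$ with probability $r_\theta$ and $C=\tau$ otherwise, where $r_1<1/2<r_\Gamma$ are chosen so that $\mathbb Q(T>c,C=c)=e^{-c}/2$. On $[c,\tau]$, continue $\Lambda_0$ so that $\mathbb Q(T>t,C=\tau)=e^{-t}/2$.

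Then $(X,Y,\Delta)$ has the same law under $\mathbb Q$ and $\mathbb P_0$. If $r_1$ and $r_\Gamma$ are close to $1/2$, Lemma 6 applies to $\mathbb Q$.

Among the survivors at $c$, those censored at $c$ have the larger share of $\theta=\Gamma$. Hence $\mathbb Q(T>t)<e^{-t}$ for $c<t\le\tau$, with equality for $t\le c$. If a rule has worst gap $b\le\alpha/4$, comparing its marginal coverage under the two laws gives
$$2b\ge\big(e^{-\tau}-\mathbb Q(T>\tau)\big)\,\mathbb P_0(\hat l(X')=\tau).$$
By (8), the right side is bounded below by a positive constant that does not depend on $n$. ∎
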